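# Necessary and Sufficient Conditions for Size-Independent Rounding Abstractions of Interconnected Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when rounding the states of a stochastic network to precision $\delta$ causes a trajectory error of order $\delta$ that does not depend on the number of subsystems. The subsystems evolve in discrete time on a cube and have Lipschitz transition densities. The bound is required for all rounding rules, for staggered starting times, and for any number of disjoint copies of the network. In the first part, we show for arbitrary interconnection graphs that such a bound is equivalent to an almost-sure finite-step small-gain condition. We also show that a size-independent bound $o(T)\delta$ on horizon $T$, valid with any fixed positive probability, improves to $O(\delta)$ with probability one on the infinite horizon. In the second part, we assume that the graph has polynomial growth and that the densities are bounded above and away from zero. The guarantee then holds if and only if the network forgets a change in one subsystem, as measured by a total variation test on neighborhoods of fixed radius. No incremental stability is assumed, and passing the test also allows local memoryless policies to be refined. Finally, we give a tree network that satisfies the max small-gain hypotheses of Lavaei, Soudjani and Zamani but violates their size-independent bound under every coupling.

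## 1. Introduction

Finite abstractions make continuous stochastic systems accessible to algorithmic verification and synthesis [APLS08]. For a large network, one abstracts each subsystem and interconnects the finite models. This approach scales well if one grid gives the same accuracy however many subsystems are added.

Most available bounds deteriorate with the size $N$ or the horizon $T$. This happens for dynamic Bayesian network abstractions [SAM15], for approximate similarity relations [HSA17], and for sum-type small-gain arguments [LSMZ17]. Lavaei, Soudjani and Zamani [LSZ18] proposed a max small-gain condition in order to remove the dependence on $N$. Their composition proofs bound the expectation of a maximum by the maximum of the expectations, whereas Jensen's inequality runs the other way. This leaves open which networks have a size-independent error.

We answer that question for abstractions obtained by rounding, when the subsystems have Lipschitz transition densities on a cube. The guarantees we characterize are uniform over rounding rules, staggered starts and disjoint copies.

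1. On arbitrary graphs, a size-independent guarantee is equivalent to a finite-step max small-gain condition in which gains are measured almost surely, under a freely chosen coupling. Even a weak guarantee, of the shape stated in [LSZ18], implies one with probability one for all time (Theorem 3.2).
2. On graphs of polynomial growth, with densities bounded above and away from zero, these properties are equivalent to exponential forgetting of a change at one subsystem (Theorem 4.2). This is the main result. Forgetting only says that two trajectories can be made to agree eventually with high probability. We derive from it a coupling that keeps every subsystem close at every time.
3. The hypotheses of [LSZ18] do not imply its conclusion, whichever coupling is used (Theorem 5.1).

**Related literature.** Recent compositional work bounds moments of the error under incremental input-to-state stability [SBS+26]. Factored interval abstractions bound satisfaction probabilities instead of trajectory distances [NMSA26]. Finite-step certificates appear as sufficient conditions in [LSZ19]. Perturbation theory for Markov chains controls marginal laws [RS18] or the fraction of time for which two chains agree [JM17]. Almost-sure transport bounds for strongly log-concave measures are proved in [KMP24]; our trajectory laws need not be log-concave. Our converse is a stochastic counterpart of the principle that Lipschitz shadowing forces stability [PT10].

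The forgetting test follows the finite-size criteria of Dobrushin and Shlosman [DS85]. For probabilistic cellular automata, Bérard [Ber21] gives such a criterion for exponential ergodicity in one dimension, and Louis [Lou04] relates spatial and temporal mixing in the attractive case. Our proofs borrow martingale decompositions of random fields [LY93, CCKR07], Kuwada's passage from gradient estimates to transport bounds [Kuw10], and recursive majority on trees [Mos98]. The main new step derives from forgetting an $L^1$–$L^\infty$ covariance inequality for the whole trajectory. Inequalities of this type are known for log-concave measures [CCL13].

## 2. Interconnected Discrete-Time Stochastic Systems

### 2.1. Notation

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. Total variation distance takes values in $[0,1]$. All maps are Borel measurable. A *coupling* of two processes is any joint law with the given marginals. We write $\mu(F)=\int F\,d\mu$.

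### 2.2. Networks

A *network* consists of subsystems $1,\dots,N$ placed on an undirected graph. Let $B_i(r)$ be the ball of radius $r$ around $i$. Subsystem $i$ has state $x_i\in[0,1]^n$. Given the past, the states $x_i(k)$ are independent, with densities

$$p_{i,k}(\,\cdot\mid x(k-1))$$

that depend only on the states $x_j(k-1)$ with $j\in B_i(1)$. External inputs are absorbed in $p_{i,k}$ until Subsection 4.3.

A *site* is a pair $a=(i,k)$, and $x_a=x_i(k)$. For $k\ge1$, its *parents* are the sites $(j,k-1)$ with $j\in B_i(1)$. Compositional conditions treat internal inputs as arbitrary signals. Accordingly, we let subsystems start at different times and emit prescribed signals until then.

**Definition 2.1.** A *history* is a proper subset $O$ of the sites, together with a value $o_a\in[0,1]^n$ for each $a\in O$. The set $O$ must contain all sites of time $0$ and all parents of its members. Under this history, $x_a=o_a$ on $O$, and the remaining *free* sites are drawn from their densities. The *starting time* $k_0$ is the last time at which all sites belong to $O$.

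An ordinary initial state is a history containing only time $0$.

Throughout, $\mathfrak N$ is a family of networks that contains any finite number of disjoint copies of each member. Constants in the statements are uniform over $\mathfrak N$.

**Assumption 1.** There is $\ell$ such that $|p_{i,k}(y\mid x)-p_{i,k}(y\mid x')|\le\ell\|x-x'\|$ for all arguments.

### 2.3. Finite Abstractions

**Definition 2.2.** Fix a network and a history. A *$\delta$-abstraction* is a process

$$\hat x(k)=\Pi_k(z(0),\dots,z(k)),\qquad \|\hat x(k)-z(k)\|\le\delta,$$

where each rounding rule $\Pi_k$ has finite range. Here $z_a=o_a$ on $O$. Given the past, the free states $z_i(k)$ are independent with densities $p_{i,k}(\cdot\mid\hat x(k-1))$.

The finite Markov decision process of [LSZ18, Section 6.1], for given inputs and without extra quantization of internal inputs, is the case $\hat x_i(k)=\Pi_i(z_i(k))$.

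## 3. Size-Independent Guarantees for Arbitrary Interconnections

**Definition 3.1.** The family satisfies the *almost-sure small-gain condition* if there are $m\ge1$, $\bar\gamma<\infty$ and $0<\gamma<1$ with the following property. Take two histories on the same set $O$ that agree after time $k_0$ and have states $\xi,\xi'$ at that time. Their trajectories can be coupled so that, almost surely,

$$\max_{1\le j\le m}\|x(k_0+j)-x'(k_0+j)\|\le\bar\gamma\|\xi-\xi'\|,\qquad \|x(k_0+m)-x'(k_0+m)\|\le\gamma\|\xi-\xi'\|.$$

**Theorem 3.2.** *Under Assumption 1, the following are equivalent.*

*(i) The almost-sure small-gain condition holds.*

*(ii) There is $K$ such that, for every network, history, $\delta>0$ and $\delta$-abstraction, some coupling satisfies*

$$\mathbb P\Big\{\sup_{k\ge0}\ \max_{i\le N}\|x_i(k)-\hat x_i(k)\|\le K\delta\Big\}=1. \tag{3.1}$$

*(iii) There are $\beta<1$ and $K_T=o(T)$ such that, for every network, history, $\delta>0$, $\delta$-abstraction and $T\ge1$, some coupling satisfies*

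$$\mathbb P\Big\{\max_{k\le k_0+T}\|x(k)-\hat x(k)\|>K_T\delta\Big\}\le\beta .$$

All proofs are collected in the Appendix.

**Remark 3.3.** For quadratic simulation functions, the bound stated in [LSZ18] has the shape $C(T+1)\delta^2/\varepsilon^2$ for the probability of an error $\varepsilon$. This corresponds to $\beta=1/2$ and $K_T=O(\sqrt T)$. If such a bound holds with the uniformity in (iii), then both the horizon and the failure probability can be removed.

## 4. Compositional Finite Abstractions for Networks of Polynomial Growth

Definition 3.1 asks for a coupling of the entire network. In this section we replace it by a local test.

**Assumption 2.** There are $b\ge1$ and $d\ge0$ such that $b^{-1}\le p_{i,k}\le b$ and $|B_i(r)|\le(1+r)^d$ for all $i$, $k$ and integers $r\ge0$.

The growth bound covers rings and finite pieces of any lattice of fixed dimension.

### 4.1. The Forgetting Test

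The *cone* of $a=(i,k)$ is $\mathcal C(a)=\{(j,t):\operatorname{dist}(i,j)\le t-k\}$. It consists of $a$ and its descendants.

**Definition 4.1.** Prescribe $a=(i,k)$ and all sites outside $\mathcal C(a)$. Change only the value at $a$, and take the total variation distance between the two laws of $x(k+m)$. The *forgetting coefficient* $\theta_m$ is the supremum of this distance over networks, sites and prescribed values. We set $\theta_0=1$.

Each of these distances involves only the subsystems in $B_i(m+1)$.

**Theorem 4.2.** *Under Assumptions 1 and 2, properties (i)–(iii) of Theorem 3.2 hold if and only if*

$$\lambda:=(1+m)^d\,\theta_m<1\qquad\text{for some }m\ge1. \tag{4.1}$$

*This in turn holds if and only if $\theta_m$ decays exponentially.*

Sufficiency follows from a perturbation result that needs no continuity.

**Theorem 4.3.** *Suppose Assumption 2 and (4.1) hold. There is $K_0=K_0(b,d,m,\lambda)$ with the following property. Let $z$ have the same history as $x$. Suppose that, given its past, its free states at time $k$ are independent with densities $q_{i,k}$ satisfying*

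$$|q_{i,k}(y\mid z(0),\dots,z(k-1))-p_{i,k}(y\mid z(k-1))|\le\eta .$$

*Then $x$ and $z$ can be coupled so that $\sup_k\|x(k)-z(k)\|\le K_0\eta$ almost surely.*

### 4.2. Conditions on Subsystems

The test can be verified one subsystem at a time.

**Proposition 4.4.** *Suppose Assumption 2 holds. Let $S_i(y,y')\in[0,1]$ vanish for $y=y'$, and let $\gamma_{ij}\ge0$ satisfy $\sum_j\gamma_{ij}\le\gamma<1$. Suppose that $p_{i,k}(\cdot\mid x)$ and $p_{i,k}(\cdot\mid x')$ have a coupling, measurable in $(x,x')$, with*

$$\mathbb E\,S_i(y,y')\le\sum_{j\in B_i(1)}\gamma_{ij}\,S_j(x_j,x_j'). \tag{4.2}$$

*Then (4.1) holds in each of the following cases:*

*(a) $S_i(y,y')=\mathbf 1\{y\ne y'\}$;*

*(b) Assumption 1 holds and $S_i(y,y')\ge c\|y-y'\|^2$ for a common $c>0$.*

Case (b) turns local inequalities in expectation into the almost-sure bound (3.1).

Case (a) is Dobrushin's condition [Dob70]. One may take for $\gamma_{ij}$ the largest total variation change in $p_{i,k}$ caused by changing $x_j$. Since $\gamma_{ii}\le1-1/b$, the test passes whenever the sums $\sum_{j\ne i}\gamma_{ij}$ are uniformly below $1/b$. This holds however strongly each subsystem expands distances.

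### 4.3. Refinement of Policies

Let the controlled densities $p_i(y\mid x,\nu_i)$ satisfy Assumptions 1 and 2 uniformly in the input $\nu_i$. Let $\Pi$ round each subsystem separately, with error at most $\delta$. Consider an abstract policy $\nu_i(k)=\mathsf u_{i,k}(\hat x(k))$ that reads only the states in $B_i(1)$. Refine it by setting $\nu_i(k)=\mathsf u_{i,k}(\Pi x(k))$. Definition 4.1 also applies to the finite closed loop, with prescribed values on its grid.

**Corollary 4.5.** *If the concrete or the finite closed loop satisfies (4.1), then (3.1) holds with $K=K(b,d,\ell,m,\lambda)$. Hence, for every Borel set $\Phi$ of infinite trajectories,*

$$\mathbb P\{\hat x\in\Phi\}\le\mathbb P\{x\in\Phi^{K\delta}\},\qquad \mathbb P\{x\in\Phi\}\le\mathbb P\{\hat x\in\Phi^{K\delta}\},$$

*where $\Phi^\varepsilon$ is the set of trajectories within uniform distance $\varepsilon$ of a member of $\Phi$.*

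The coupling may anticipate the future. It is used only in the analysis, since the refined controller just rounds the current state. The inequalities have no additive error, so they remain informative for probabilities that are exponentially small in $N$ or $T$.

## 5. Case Studies

### 5.1. Ring of Oscillators

Consider a ring with

$$x_i(k+1)=g_i\big(x_{i-1}(k),x_i(k),x_{i+1}(k),\nu_i(k)\big)+\varsigma_i(k)\pmod 1,$$

where the independent noises have density $1+\frac12\cos2\pi y$. Let the $g_i$ have a common Lipschitz constant in the state, of any size.

Two translates of the noise density are within total variation distance $1/\pi$. Proposition 4.4(a) therefore applies with $\gamma=3/\pi$, under every policy of Subsection 4.3. One grid gives a prescribed accuracy for all ring sizes and all times. This includes $g_i=10x_i+x_{i-1}+x_{i+1}+\nu_i$, for which equal inputs and shared noise drive nearby trajectories apart.

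### 5.2. Tree Network

For small $\sigma>0$, define densities on $[0,1]$ by

$$p^0=\sigma+\frac{1-\sigma}{\sigma}\mathbf 1_{[0,\sigma]},\qquad p^1(y)=p^0(1-y).$$

A subsystem with internal input $w$ draws its next state from

$$(1-w)\,p^0+w\,p^1. \tag{5.1}$$

We realize this as $f(w,\varsigma)$, where $f(w,\cdot)$ is the quantile function and $\varsigma$ is uniform. The map $f$ is nondecreasing in $w$, and the means of $p^1$ and $p^0$ differ by $(1-\sigma)^2$. Thus

$$\mathbb E|f(w,\varsigma)-f(w',\varsigma)|=(1-\sigma)^2|w-w'|. \tag{5.2}$$

Take $\sigma=0.01$ and a complete ternary tree of depth $m\ge1$. The root draws a fresh uniform state at each step. Every other node follows (5.1), with $w$ the state of the node above it. The abstraction rounds down to multiples of $\delta=3^{-m}$. Both systems start at zero.

**Theorem 5.1.** *A network of $J$ disjoint copies of this tree satisfies the hypotheses of [LSZ18, Theorem 6.2], with $S_i=|x_i-\hat x_i|$, linear local gains $0.99$ and offsets $\psi_i=100\delta$. Nevertheless, every coupling satisfies*

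$$\mathbb P\{\|x(m+1)-\hat x(m+1)\|>0.4\}\ge1-\frac{13}{J\delta^2}.$$

Theorems 3.4 and 6.2 of [LSZ18] would bound this probability by $C(m+1)3^{-m}$, with $C$ independent of $m$ and $J$. So that composition theorem fails as stated. The example does not concern systems whose errors contract pathwise under shared additive noise.

These networks satisfy (4.2), Assumption 1 and the density bounds, and they have bounded degree. A growth restriction is therefore needed to pass from (4.2) to (3.1).

### 5.3. Planar Network

The max condition is also insufficient under polynomial growth. On two-dimensional tori, use (5.1) with $w$ the median of a node's own state and those of its northern and eastern neighbors. By (5.2), the expected next distance is at most $(1-\sigma)^2$ times the largest of the three current distances.

Toom's theorem [Too80] concerns the automaton on $\mathbb Z^2$ that takes the majority of these three bits and then independently resets each bit to $1$ with a small probability. If that probability is small enough and all bits start at $0$, each bit equals $1$ with probability at most $1/3$ at every time.

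The indicators $\mathbf 1\{x_i>\sigma\}$ are dominated by this automaton with reset probability $2\sigma$. On a torus of side greater than $2m+1$, the all-zero start therefore gives $\mathbb P\{x_i(m)\le\sigma\}\ge2/3$ for small $\sigma$. By symmetry, the all-one start gives $\mathbb P\{x_i(m)\ge1-\sigma\}\ge2/3$.

Changing the initial states in $B_i(m)$ one at a time, and using Lemma 7.2(a), gives $(1+m)^d\theta_m\ge1/3$ for every $m$. By Theorem 4.2, even the weak guarantee (iii) fails.

## 6. Discussion

For Lipschitz densities on a cube, size-independent accuracy of rounding is governed by an almost-sure gain. Under polynomial growth and two-sided density bounds, that gain condition is equivalent to forgetting, which is a local property of probability laws.

The necessity statements concern guarantees that are linear in $\delta$ and uniform over rounding rules and histories. They do not exclude an accurate, specially designed finite model of a network that fails the test. The constant $K_0$ given by our proof is large, and useful numerical values will need sharper estimates. We have not treated reduced-order models, or the refinement of policies that are centralized or have memory.

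## 7. Appendix

It suffices to construct couplings on each finite horizon, with bounds independent of the horizon. Trajectory space is compact in the product topology and the distance constraints are closed, so a weak limit gives the infinite-horizon coupling.

### 7.1. Couplings with Prescribed Radii

Consider laws of finitely many sites, and radii $w=(w_c)\ge0$. Write $\mu\sim_w\mu'$ if some coupling has $\|x_c-x_c'\|\le w_c$ almost surely for all $c$. For Lipschitz $F$, put

$$F^w(x)=\max\{F(y):\ y_c\in[0,1]^n,\ \|y_c-x_c\|\le w_c\text{ for all }c\}.$$

This function is Lipschitz in $(x,w)$, and $(F^w)^{w'}\le F^{w+w'}$. By Rademacher's theorem,

$$h^{-1}(F^{hw}-F)\longrightarrow\sum_cw_c\|\nabla_cF\|_1\qquad(h\downarrow0) \tag{7.1}$$

boundedly and Lebesgue almost everywhere.

**Lemma 7.1.** *(a) We have $\mu\sim_w\mu'$ if and only if $\mu(F)\le\mu'(F^w)$ for all Lipschitz $F$. Consequently, radii add when these relations are composed, and $\sim_w$ is preserved by mixtures.*

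*(b) Let $(\mu_u)_{0\le u\le1}$ be an $L^1$-continuous path of probability densities. Suppose that, for all $u<1$ and all Lipschitz $F$,*

$$\limsup_{h\downarrow0}\frac{\mu_u(F)-\mu_{u+h}(F)}h\le\sum_cw_c\,\mu_u(\|\nabla_cF\|_1).$$

*Then $\mu_0\sim_w\mu_1$.*

*Proof.* (a) Necessity is immediate. For sufficiency we use Strassen's theorem [Str65]: on a compact metric space, a coupling supported on a closed relation $\mathcal R$ exists if $\mu(A)\le\mu'(\mathcal R(A))$ for every closed $A$. This inequality follows by taking $F=\max\{0,1-j\operatorname{dist}(\cdot,A)\}$ and letting $j\to\infty$.

(b) The function $\Psi(u)=\mu_u(F^{uw})$ is continuous. With $G=F^{uw}$,

$$\Psi(u+h)-\Psi(u)\ge\mu_{u+h}(G^{hw}-G)+\mu_{u+h}(G)-\mu_u(G).$$

By (7.1) and the hypothesis, the lower right derivative of $\Psi$ is nonnegative everywhere. Hence $\Psi(0)\le\Psi(1)$, and (a) applies. ∎

### 7.2. Proof of Theorem 3.2

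The implication (ii)⇒(iii) is immediate.

**(i)⇒(ii).** Apply (i) on successive blocks of length $m$, using Lemma 7.1(a). Trajectories from $\xi,\xi'$ at a time $t\ge k_0$ can then be coupled within $\bar\gamma\gamma^{\lfloor(j-1)/m\rfloor}\|\xi-\xi'\|$ at all times $t+j$, $j\ge1$. A change at a time $t<k_0$ has no later effect.

Let $x^{(t)}$ follow the abstraction through time $t$ and the concrete dynamics afterwards, and let $x^{(-1)}=x$. Given $z(0),\dots,z(t)$, the processes $x^{(t-1)}$ and $x^{(t)}$ agree before time $t$ and continue from $z(t)$ and $\hat x(t)$, respectively. These states are within $\delta$. Adding the radii over $t$ gives (3.1) with $K=1+\bar\gamma m/(1-\gamma)$.

**(iii)⇒(i).** We may assume $K_t\ge1$. Fix a history, relabel time so that $k_0=0$, and let $\xi=x(0)$.

*Step 1: removing the failure probability.* Let $G$ be a Lipschitz function of the free sites up to time $t$. Apply (iii) to $J$ copies of the network and of its abstraction. With probability at least $1-\beta$, the average of $G(\hat x)$ over the copies is at most the average of $G^{K_t\delta}(x)$. Each average obeys the law of large numbers, whatever the coupling. Letting $J\to\infty$ gives

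$$\mathbb E\,G(\hat x)\le\mathbb E\,G^{K_t\delta}(x). \tag{7.2}$$

*Step 2: choosing the rounding.* Fix $m$ and a smooth function $F$ of the free sites at times $1,\dots,m$. Let $G_k(x(0),\dots,x(k))$ be the expectation of $F$ when the given trajectory is continued by the concrete dynamics. By Assumption 1, the law of the continuation is Lipschitz in $x(k)$ in total variation. So $G_k$ is Lipschitz, and its derivatives in the states before time $k$ are Lipschitz in $x(k)$.

Write $\nabla_k$ for the gradient in the free coordinates at time $k$. Fix a unit vector $e$ such that $\xi+he$ lies in the state cube for small $h>0$. Put

$$u_0=\limsup_{h\downarrow0}\frac{G_0(\xi+he)-G_0(\xi)}h,\qquad u_k=\mathbb E\|\nabla_kG_k\|_1,\qquad f_k=\mathbb E\|\nabla_kF\|_1\quad(k\ge1).$$

Then $u_m=f_m$. For $1\le k<t$, the Markov property gives $\mathbb E\|\nabla_kG_t\|_1\le f_k$.

Fix $1\le t\le m$ and a small $\delta\le1/2$. Define a $\delta$-abstraction as follows.

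- At time $0$, set $\hat x(0)=\xi+\frac\delta2e$.
- For $1\le k<t$, add $\frac\delta2\operatorname{sign}\nabla_kG_k(z(0),\dots,z(k))$ to the free coordinates of $z(k)$, clip to the cube, and round down to multiples of $\delta^2$. Take the sign to be zero where it is undefined.
- At all other times, only round down to multiples of $\delta^2$.

Telescoping gives

$$\mathbb E\,G_t(\hat x)-\mathbb E\,G_t(x)=\sum_{k=0}^t\mathbb E\big[G_k(\hat x_{<k},\hat x(k))-G_k(\hat x_{<k},z(k))\big].$$

Let $\delta\to0$ with the network and $F$ fixed. The last term is $O(\delta^2)$. For $1\le k<t$, replacing $\hat x_{<k}$ by $z_{<k}$ changes the bracket by $O(\delta^2)$, by the regularity noted above. The law of $z_{\le k}$ tends to that of $x_{\le k}$ in total variation. Hence the $k$th term is $\frac\delta2u_k+o(\delta)$.

On the other hand, (7.1) and (7.2) bound the left side by $K_t\delta\sum_{k=1}^t\mathbb E\|\nabla_kG_t\|_1+o(\delta)$. Rounding of the prescribed coordinates contributes only $O(\delta^2)$. With $U_t=\sum_{k=0}^tu_k$ and $D_t=\sum_{k=1}^tf_k$, we obtain

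$$U_{t-1}\le2K_t(u_t+D_{t-1}),\qquad1\le t\le m. \tag{7.3}$$

*Step 3: contraction.* Put $\Gamma_t=\prod_{j=1}^t\big(1+\frac1{2K_j}\big)^{-1}$. By (7.3), $\Gamma_{t-1}U_{t-1}\le\Gamma_tU_t+D_{t-1}$. Sum this over $t<m$, and use (7.3) at $t=m$:

$$u_0\le\gamma f_m+(\gamma+m)D_{m-1},\qquad\gamma:=2K_m\Gamma_{m-1}. \tag{7.4}$$

Since $K_t=o(t)$, the product $\Gamma_t$ decays faster than every power of $t$. Fix $m$ with $\gamma<1$. This choice does not depend on the network or the history.

Inequality (7.4) extends to Lipschitz $F$ by mollification. Indeed, $u_0$ is continuous in $F$ for the uniform norm, and the gradients converge boundedly almost everywhere. Apply (7.4) to $-F$ along the segment from $\xi$ to $\xi'$. Lemma 7.1(b) gives (i) with $\bar\gamma=m+1$. ∎

### 7.3. Consequences of Forgetting

Define $\rho((i,k),(j,t))=\max\{\operatorname{dist}(i,j),|k-t|\}$. Under Assumption 2, a $\rho$-ball of radius $r$ has at most $v(r)=(2r+1)(1+r)^d$ sites.

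**Lemma 7.2.** *(a) Let two histories on the same set $O$ differ only at $a=(i,k)$, with $O\cap\mathcal C(a)=\{a\}$. The sites outside $\mathcal C(a)$ have the same law under both. Given those sites, the two laws of the cone sites at times $\ge k+m$ are within $\theta_m$ in total variation. In particular, so are the two laws of $(x_c)_{\rho(a,c)\ge m}$.*

*(b) Under the growth bound, $\theta_{m+m'}\le(1+m)^d\theta_m\theta_{m'}$. Hence (4.1) implies $\theta_j\le\lambda^{\lfloor j/m\rfloor}$.*

*Proof.* (a) The complement of the cone contains all parents of its members, so its law does not involve $x_a$. Conditioning on it produces the histories of Definition 4.1. The Markov property extends the bound from time $k+m$ to all later times. Inside the cone, $\rho(a,c)$ is the elapsed time, which gives the last assertion.

(b) In Definition 4.1, couple the states at time $k+m$ so that they differ with probability at most $\theta_m$. They can differ at no more than $(1+m)^d$ nodes. Change these nodes one at a time and apply (a). ∎

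For the rest of this subsection, suppose that Assumption 2 and (4.1) hold. Fix a history and a finite horizon. Let $\Lambda$ be the set of free sites within the horizon, and let $\mu$ be their law, with density $\prod_{c\in\Lambda}p_c$. Constants depend only on $b,d,m,\lambda$ and on the exponents named in the estimates.

A *causal order* is a total order of $\Lambda$ in which parents precede children. Conditioning on an initial segment amounts to enlarging the history. For such an order, put

$$\Delta_cF=\mathbb E[F\mid x_{\le c}]-\mathbb E[F\mid x_{<c}].$$

With $\kappa=2(1+2^d)\log b$, the product form of the density gives two facts.

**(F1)** The conditional density of a set $B\subseteq\Lambda$, given all other sites, depends only on sites within distance $2$ of $B$. It lies between $e^{-\kappa|B|}$ and $e^{\kappa|B|}$. This holds because each site enters at most $1+2^d$ factors.

**(F2)** If $Z\subseteq\Lambda$ contains all free parents of its members, its marginal density is $\prod_{c\in Z}p_c$. If $g$ depends only on $x_Z$, then $\Delta_cg=0$ for $c\notin Z$.

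Lemma 7.2 says that distant sites reveal little about $x_a$ on average. The next lemma extends this to arbitrarily unlikely values of the distant sites.

**Lemma 7.3.** *There are numbers $\epsilon_R$, decaying faster than every power of $R$, with the following property. For every history and horizon, every free site $a$ of minimal time, and every function $s$ with $|s|\le1$,*

$$\big\|\,\mathbb E[s(x_a)\mid x_c:\rho(a,c)>R]-\mathbb E\,s(x_a)\,\big\|_{L^\infty}\le\epsilon_R .$$

*Proof.* Let $\varphi$ be a function of the sites with $\rho(a,c)>R$, bounded above and away from zero, with $\mathbb E\varphi=1$. Put $\tilde\mu=\varphi\mu$, with expectation $\tilde{\mathbb E}$. By duality, it suffices to bound $|\tilde{\mathbb E}s-\mathbb Es|$ uniformly in $\varphi$.

For $a=(i,k)$ and $c=(j,t)\in\Lambda$, define the level

$$\tau(c)=\operatorname{dist}(i,j)+2(t-k).$$

A finite level increases by $1$, $2$ or $3$ from parent to child. Also $\tau(c)\ge\rho(a,c)$ and $\tau(c')\le\tau(c)+3\rho(c,c')$. Order the sites by level, then by time, then arbitrarily. This order is causal and begins with $a$. Put

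$$\Lambda_r=\{c:\tau(c)\le r\},\qquad t_c=\mathbb E|\Delta_c\varphi|,\qquad h_c=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde\mu(dx_c\mid x_{<c})\,\big\|\,p_c\big),$$

where $\mathrm{KL}$ is relative entropy. By the chain rule, $H(r)=\sum_{c\in\Lambda_r}h_c$ is the relative entropy of the two marginals on $\Lambda_r$. We must bound $t_a$.

*Step 1: bounding entropy by the $t_c$.* Let $r\le R$ and

$$V=\log\mathbb E[\varphi\mid x_{\Lambda_r}]=\log\int\varphi\prod_{c\notin\Lambda_r}p_c\,dx_{\Lambda\setminus\Lambda_r}.$$

The sites of $\Lambda_r$ enter only as parents of sites outside $\Lambda_r$. So $V$ depends only on the levels $r-2,r-1,r$, and changing one site changes $V$ by at most $\kappa$. Jensen's inequality gives $\mathbb EV\le0$. In particular,

$$H(r)=\tilde{\mathbb E}V\le\kappa v(r). \tag{7.5}$$

Let $c\in\Lambda_r$ and $j=r-\tau(c)$. The sites of $\mathcal C(c)$ on which $V$ depends have elapsed times between $\lfloor j/3\rfloor$ and $j$. With the sites outside this cone fixed, $V$ therefore has oscillation at most $\kappa v(j)$. Lemma 7.2(a) gives

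$$|\Delta_cV|\le\omega(j):=\kappa v(j)\,\theta_{\lfloor j/3\rfloor}.$$

By orthogonality of martingale differences,

$$H(r)\le\mathbb E[(\varphi-1)V]=\sum_{c\in\Lambda_r}\mathbb E[\Delta_c\varphi\,\Delta_cV]\le\sum_{c\in\Lambda_r}\omega(r-\tau(c))\,t_c .$$

The sum $\Omega=\sum_j\omega(j)$ is bounded by Lemma 7.2(b), and $H$ is nondecreasing. For $2Q\le R$, summing over $Q<r\le2Q$ yields

$$Q\,H(Q)\le\Omega\sum_{c\in\Lambda_{2Q}}t_c . \tag{7.6}$$

*Step 2: bounding the $t_c$ by entropy.* Let $3L+6\le Q\le R/3$ and $c\in\Lambda_{2Q}$. Use primes for conditioning on $x_{<c}$. Set

$$s_c=\operatorname{sign}\Delta_c\varphi,\qquad g=\mathbb E'[s_c\mid x_{c'}:\rho(c,c')>L]-\mathbb E's_c .$$

Sites within distance $L$ of $c$ have level at most $R$, so $\varphi$ does not depend on them. Therefore

$$t_c=\tilde{\mathbb E}\big[\tilde{\mathbb E}'s_c-\mathbb E's_c\big]=\tilde{\mathbb E}\big[\tilde{\mathbb E}'g\big].$$

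We have $|g|\le2$. Lemma 7.2(a) gives $\mathbb E'|g|=\operatorname{Cov}'(s_c,\operatorname{sign}g)\le2\theta_L$.

By (F1), for fixed $x_{<c}$ the function $g$ depends only on sites within distance $L+2$ of $c$. Let $Z_c$ consist of the sites $\ge c$ that lie in this ball or are ancestors of sites in it. Levels drop by at least one in each generation, so at most $3(L+2)$ generations occur. Thus $Z_c$ lies within distance $4L+8$ of $c$, and $Z_c\subseteq\Lambda_{3Q}$.

The variational inequality for entropy, with $e^u\le1+4u$ on $[0,2]$, gives

$$\tilde{\mathbb E}'|g|\le\mathrm{KL}(\tilde\mu'_{Z_c}\|\mu'_{Z_c})+\log\mathbb E'e^{|g|}\le\mathrm{KL}(\tilde\mu'_{Z_c}\|\mu'_{Z_c})+8\theta_L .$$

Expand this entropy by the chain rule, using (F2). By convexity, conditioning each term on all earlier sites can only increase its $\tilde\mu$-mean. Hence $t_c\le\sum_{c'\in Z_c}h_{c'}+8\theta_L$, and

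$$\sum_{c\in\Lambda_{2Q}}t_c\le v(4L+8)\,H(3Q)+8v(2Q)\,\theta_L . \tag{7.7}$$

*Step 3: iteration.* Choose $L=\lfloor Q^{1/(2d+2)}\rfloor$. Then $v(4L+8)\le CQ^{1/2}$, and $\theta_L$ decays faster than every power of $Q$. For every $q$, (7.6) and (7.7) give

$$H(Q)\le CQ^{-1/2}H(3Q)+C_qQ^{-q}$$

for all sufficiently large $Q\le R/3$. Fix $j$, start from $Q=\lfloor3^{-j}R\rfloor$, iterate $j$ times, and finish with (7.5). For large $R$, this gives

$$H(Q)\le C_{j,q}\big(R^{d+1-j/2}+R^{-q}\big).$$

Pinsker's inequality gives $t_a^2\le2h_a\le2H(Q)$. Since $j$ and $q$ are arbitrary, the lemma follows. ∎

From now on, order the sites by time, breaking ties in a fixed way.

**Lemma 7.4.** *There is a nonnegative matrix $\mathsf W$, indexed by the sites within the horizon and independent of the history, such that every Lipschitz $F$ satisfies*

$$\mathbb E|\Delta_cF|\le\sum_{c'\in\Lambda}\mathsf W_{cc'}\,\mathbb E\|\nabla_{c'}F\|_1\qquad(c\in\Lambda).$$

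*Its column sums are at most a constant $K_1=K_1(b,d,m,\lambda)\ge1$.*

*Proof.* By Lemma 7.3, fix $R$ with $\epsilon_Rv(2R+4)\le1/4$. Condition on $x_{<c}$, again using primes. Let $B$ be the set of remaining free sites within distance $R$ of $c$. Let $\mathbb E_B$ integrate over $B$ given all other sites.

Put $s=\operatorname{sign}\Delta_cF$ and $g=\mathbb E_Bs-\mathbb E's$. Lemma 7.3, applied to the enlarged history, gives $|g|\le\epsilon_R$. Moreover,

$$\mathbb E'|\Delta_cF|=\operatorname{Cov}'(s,F)=\mathbb E'[s(F-\mathbb E_BF)]+\mathbb E'[gF].$$

On a unit cube, $\int|F-\int F|\le\int\|\nabla F\|_1$. By (F1), the first term is therefore at most

$$C_R\sum_{c'\in B}\mathbb E'\|\nabla_{c'}F\|_1,\qquad C_R=2e^{2\kappa v(R)}.$$

The function $g$ depends only on sites within distance $R+2$ of $c$. Their ancestors among the remaining free sites lie within distance $2R+4$ of $c$. Since $\mathbb E'g=0$, (F2) gives

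$$\mathbb E'[gF]=\sum_{c'\ge c}\mathbb E'[\Delta_{c'}g\,\Delta_{c'}F]\le2\epsilon_R\sum_{c'\ge c,\ \rho(c,c')\le2R+4}\mathbb E'|\Delta_{c'}F| .$$

Average over $x_{<c}$. Let $u_c=\mathbb E|\Delta_cF|$ and $f_c=\mathbb E\|\nabla_cF\|_1$, both set to zero on $O$. We have shown that $u\le\mathsf Bf+\mathsf Au$, where

$$\mathsf B_{cc'}=C_R\mathbf 1\{\rho(c,c')\le R\},\qquad\mathsf A_{cc'}=2\epsilon_R\mathbf 1\{\rho(c,c')\le2R+4\}.$$

The column sums of $\mathsf A$ are at most $1/2$. Take $\mathsf W=\sum_{j\ge0}\mathsf A^j\mathsf B$ and $K_1=2C_Rv(R)$. ∎

### 7.4. Proofs for Section 4

**Proof of Theorem 4.3.** Put $K_0=2bK_1$. If $b\eta>1/2$, the claim is trivial, because the state cube has diameter one. Assume $b\eta\le1/2$.

Replace the densities $p_a$ by $q_a$ one site at a time, in the time order. Consider the replacement at $a$. The two trajectory laws agree on $x_{<a}$. Given $x_{<a}$, the first is the law $\mu'$ of the network under an enlarged history. The second is $(1+s)\mu'$, where $s=q_a/p_a-1$ is a function of $x_a$ with $\mu'(s)=0$ and $|s|\le b\eta$.

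The measures $\mu_u=(1+us)\mu'$ satisfy $\mu_u\ge\mu'/2$. Lemma 7.4 gives

$$\Big|\frac{d}{du}\mu_u(F)\Big|=|\mu'(s\,\Delta_aF)|\le2b\eta\sum_c\mathsf W_{ac}\,\mu_u(\|\nabla_cF\|_1).$$

By Lemma 7.1, this replacement costs a radius of at most $2b\eta\mathsf W_{ac}$ at site $c$, also after averaging over $x_{<a}$. The sum over $a$ is at most $2b\eta K_1$, for every $c$ and every horizon. ∎

**Proof of Theorem 4.2.** Lemma 7.2(b) shows that (4.1) is equivalent to exponential decay.

If (4.1) holds, the process $z$ of Definition 2.2 satisfies Theorem 4.3 with $\eta=\ell\delta$. This gives (ii) with $K=1+K_0\ell$.

Conversely, suppose (i) holds with block length $m$, and apply it repeatedly to the histories of Definition 4.1. The states after $j$ steps can be coupled within $\bar\gamma\gamma^{\lfloor(j-1)/m\rfloor}$. At most $(2+j)^d$ sites are free at the next step. Assumption 1 gives

$$\theta_{j+1}\le\ell(2+j)^d\,\bar\gamma\,\gamma^{\lfloor(j-1)/m\rfloor},$$

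which decays exponentially. ∎

**Proof of Proposition 4.4.** Take the histories of Definition 4.1, and use the local couplings independently at all free sites. By induction, $\max_j\mathbb E\,S_j\le\gamma^m$ after $m$ steps. Only nodes in $B_i(m)$ can differ at that time.

In case (a), a union bound gives $\theta_m\le(1+m)^d\gamma^m$.

In case (b), the expected distance between the two states is at most $(1+m)^d(\gamma^m/c)^{1/2}$. One more step gives $\theta_{m+1}\le\ell(2+m)^{2d}(\gamma^m/c)^{1/2}$. ∎

**Proof of Corollary 4.5.** The concrete closed loop $x$ and the unrounded abstract process $z$ have transition densities

$$p_i(y\mid x,\mathsf u_{i,k}(\Pi x))\qquad\text{and}\qquad p_i(y\mid\Pi x,\mathsf u_{i,k}(\Pi x)).$$

Both satisfy Assumption 2, and they differ by at most $\ell\delta$. If the concrete loop passes the test, apply Theorem 4.3 with $x$ as the reference process.

Suppose instead that the finite loop passes. By Lemma 7.2(b), whose proof also covers finite states, its coefficients $\hat\theta_j$ decay exponentially. The next state of $z$ depends on the past only through $\Pi z$, so $\theta_j(z)\le\hat\theta_{j-1}$. Thus $z$ passes the test at a scale depending only on $d,m,\lambda$, and we apply Theorem 4.3 with $z$ as the reference.

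In both cases rounding adds at most $\delta$. The probability inequalities follow from the coupling. ∎

### 7.5. Proof of Theorem 5.1

By (5.2), shared noise gives

$$\mathbb E|x_i^+-\hat x_i^+|\le0.9801\,|w-\hat w|+\delta\le\max\{0.99\,|w-\hat w|,\ 100\delta\}.$$

At the root, the left side is at most $\delta$. So $S_i$ is a pseudo-simulation function in the sense of [LSZ18], with $\alpha_i(s)=s$, $\kappa_i(s)=\rho_{\mathrm{int}\,i}(s)=0.99s$, $\rho_{\mathrm{ext}\,i}=0$ and $\psi_i=100\delta$. In the notation of that paper, its small-gain assumption holds with $\tilde\delta_f(s)=0.001s$, $\bar\lambda(s)=1.001s$ and $\sigma_i(s)=s$.

Now consider one tree, and observe each node of depth $j$ at time $j+1$. For a threshold $h\in\{0.5,0.9\}$, label a leaf $1$ if its state exceeds $h$, and $0$ otherwise. Label every other node by the majority of its three children. Let $L_h$ be the label of the root.

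For $s\in\{0,1\}$, let $r_j^s$ be the probability that a node of height $j$ has label $1$ when its state has density $p^s$. With $M(u)=3u^2-2u^3$,

$$r_0=\big(\sigma(1-h),\,1-\sigma h\big),\qquad q_{j+1}(y)=M\big((1-y)r_j^0+y\,r_j^1\big),\qquad r_{j+1}^s=\int q_{j+1}\,p^s .$$

Here $q_{j+1}(y)$ is the probability of label $1$ at height $j+1$, given the state $y$.

This recursion preserves the rectangle $[0,4\sigma]\times[1-4\sigma,1]$ and contracts it by a factor of at most $1/3$ in the maximum norm. To see this, note that $p^0$ is uniform on $[0,\sigma]$ with weight $1-\sigma$ and uniform on $[0,1]$ with weight $\sigma$. For $y\le\sigma$, the argument of $M$ is at most $5\sigma$, so $M\le75\sigma^2$ and $M'\le30\sigma$. Everywhere, $0\le M'\le3/2$. Hence $r^0_{j+1}\le75\sigma^2+\sigma\le4\sigma$, with Lipschitz constant at most $31.5\sigma<1/3$. The other coordinate is symmetric.

For $h=0.5$, symmetry gives $q_m(y)+q_m(1-y)=1$, so $\mathbb P\{L_{0.5}(x)=1\}=1/2$. The initial pairs for the two thresholds differ by $0.004$. Therefore

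$$\mathbb P\{L_{0.9}(x)=1\}\ge\tfrac12-\tfrac32\cdot0.004\cdot3^{-(m-1)}=\tfrac12-0.018\,\delta .$$

The dynamics and the labels are monotone, so rounding down below the root can only lower the root label. The abstract root is uniform on $\{0,\delta,\dots,1-\delta\}$. For $h=0.5$ we have $q_m(1)-q_m(0)\ge1-6(4\sigma)^2>0.99$, and hence

$$\mathbb P\{L_{0.5}(\hat x)=1\}\le\delta\sum_{j=0}^{1/\delta-1}q_m(j\delta)=\tfrac12-\tfrac\delta2\big(q_m(1)-q_m(0)\big)\le\tfrac12-0.49\,\delta .$$

If $\|x(m+1)-\hat x(m+1)\|\le0.4$, then $L_{0.9}(x)\le L_{0.5}(\hat x)$ in every copy. One of the two averages over the $J$ copies must then differ from its mean by at least $0.2\delta$. Each is an average of independent Bernoulli variables under its own marginal law. By Chebyshev's inequality, this has probability at most $13/(J\delta^2)$ under every coupling. ∎
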